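# A power law for the Rademacher complexity of noisy quantum circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum circuits with $T$ gates have Rademacher complexity at most about $\sqrt{T/m}$ on $m$ samples, and noise is expected to lower it. We determine by how much. Consider two-qubit unitary gates, weak local depolarizing noise of rate $p$, a local measurement, and data that average to the maximally mixed state. We prove that the largest Rademacher complexity scales as $\sqrt{T^{1-\tilde\Theta(p)}/m}$ until it saturates, where the tilde hides powers of $\log(1/p)$. Arbitrarily weak noise therefore changes the exponent of the gate count. For large local dimension and many samples we find this exponent exactly: it tends to $1+2\log_2(1-p)$. We also show that noisy circuits of unlimited size can be learned to error $\alpha$ from $(1/\alpha)^{O(1/p)}\log n$ samples on $n$ qubits, and that the exponent $1/p$ is optimal up to logarithms. The lower bounds rest on a reversible circuit that adds Gaussian variables encoded in uniformly random bits, without clean ancillas or error correction.

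## I. Introduction

The amount of data needed to train a quantum learning model depends on how rich its class of functions is. A standard measure of richness is the Rademacher complexity, which records how well the class correlates with random labels and bounds its generalization error [1]. Since present devices are noisy, one would like to know how much of this richness survives the noise.

This question was posed by Bu, Koh, Li, Luo, and Zhang [2]. They show that mixed-unitary noise compatible with a circuit class cannot increase its Rademacher complexity. For $T$ gates with depolarizing noise of rate $p$, they also show that a fraction $e^{-O(pT)}$ of the complexity survives. This leaves open whether noise removes almost all of it or almost none.

Later work improved the upper bound. In [3], Caro et al. obtain $O(\sqrt{T\log T/m})$, with or without noise. Refinements use the Fisher information of a noisy model [4] or the norms of the trained channels [5]. In [6], Ngo et al. show that noise lowers the coefficient of $1/\sqrt m$ for Born machines. To our knowledge, the growth of the complexity with $T$ at a fixed noise rate has not been determined.

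In this paper, we determine this growth for data whose average is maximally mixed, such as uniformly random bit strings. Noise replaces $T$ by $T^{1-\tilde\Theta(p)}$. Our upper bound holds for every circuit structure and improves on [3] by a power of $T$. Our lower bound shows that suitable structures lose only the factor $T^{-\tilde O(p)}$, in place of the exponentially small factor guaranteed by [2]. The same methods give nearly matching bounds for learning noisy circuits of arbitrary size.

The upper bounds use entropy contraction [7–9] and a truncation in the spirit of the Pauli-path method of Schuster, Yin, Gao, and Yao [10]. Most of the work lies in the lower bound, which we reduce to algorithmic cooling [11]: a noisy circuit must amplify a weak polarization of $N$ qubits by almost $\sqrt N$. Fault tolerance is unavailable, because there are no clean qubits. Recursive majority [7,12] falls short of the square-root gain by a constant factor at every level. We instead pass nearly Gaussian messages up a tree. Jain, Koehler, Liu, and Mossel [13] identified the role of such messages in reconstruction on trees, where the processing is perfect and irreversible. Our main technical contribution is to process them reversibly on maximally mixed registers, with a number of gates polylogarithmic in the accuracy.

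## II. Methods

A *structure* $\mathcal A$ on $n$ sites of dimension $q$ consists of $D$ layers, each a set of disjoint pairs of sites. Sites are qubits unless $q$ is mentioned. A circuit $C$ with this structure places a unital channel, called a gate, on each pair. After each layer, every site undergoes the noise
$$\mathcal D(\rho)=\lambda\rho+(1-\lambda)\operatorname{Tr}[\rho]\,I/q,\qquad \lambda=1-p .$$
In the notation of [2], $p=4\epsilon$. We put
$$\beta=\log_2(1/\lambda),\qquad p_c=1-1/\sqrt2,$$
so that $\beta<1/2$ exactly when $p<p_c$.

A data point $x$ is encoded as a state $\rho_x$. Let $H$ be a traceless observable on one site with $\|H\|\le1$. Define
$$f_C(x)=\operatorname{Tr}[C(\rho_x)H],\qquad R_m(\mathcal A)=\mathbb E\sup_C\frac1m\Big|\sum_{j=1}^m\epsilon_jf_C(x_j)\Big| ,$$
where the expectation is over independent samples $x_j$ and independent uniform signs $\epsilon_j$.

**Definition 1** (Balanced data). The *imbalance* of the data is the least $K$ such that $\mathbb E\rho_x\le e^KI/q^n$. The data are *balanced* if $K=0$.

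Uniformly random basis states are balanced, and so is the usual angle encoding with independent uniform angles. Each clean ancilla qubit adds $\ln2$ to $K$. We write $R^*(T,m)$ for the supremum of $R_m(\mathcal A)$ over $n$, $H$, balanced data, and structures with at most $T$ gates.

We use three standard facts.

1. Unital channels and their adjoints are contractions for the norm $\|\cdot\|_2$ of the normalized inner product $\langle O,O'\rangle=\operatorname{Tr}[O^\dagger O']/\operatorname{Tr}I$.
2. For qubits and $\sigma=I/2^n$, the relative entropy satisfies $S(\mathcal D^{\otimes n}(\rho)\|\sigma)\le\lambda^2S(\rho\|\sigma)$. See [8] and [9, Lemma 1].
3. Let $\mathcal H$ be a finite class and $\ell=\ln(2|\mathcal H|)$. If $\Pr(|f|>t)\le2e^{-t^2/v}$ for all $f\in\mathcal H$ and $t>0$, its Rademacher complexity is $O(\sqrt{v\ell/m})$. If instead $|f|\le2$ and $\mathbb Ef^2\le v$, it is $O(\sqrt{v\ell/m}+\ell/m)$ [14, Ch. 2].

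The next lemma reduces to finitely many gates. It follows the robustness argument of [2].

**Lemma 2.** There is a set $\mathcal G$ of at most $(1+4T)^{q^8}$ gates such that, for any structure with at most $T$ gates, restricting the gates to $\mathcal G$ lowers $R_m$ by at most a factor of $2$.

*Proof.* The absolutely convex hull $\mathcal B$ of all gates is the unit ball of a norm on a real space of dimension at most $q^8$. Let $\mathcal G$ be a maximal $\eta$-separated set of gates in this norm, with $\eta=1/(2T)$. Comparing volumes bounds its size. Iterating $\mathcal B\subset\operatorname{absconv}\mathcal G+\eta\mathcal B$ gives $\mathcal B\subset(1-\eta)^{-1}\operatorname{absconv}\mathcal G$. Now $f_C$ is linear in each gate, $(1-\eta)^{-T}\le2$, and absolutely convex hulls preserve Rademacher complexity. ∎

## III. Results

### A. Upper bound

**Theorem 3.** For every qubit structure with at most $T$ gates, all data of imbalance $K$, and $p\le p_c$,
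$$R_m(\mathcal A)=O\left(\sqrt{\frac{(1+K)\,T^{1-2\beta}\ln(2T)}{m}}\right),$$
with an absolute implied constant. For $p>p_c$, we have $R_m(\mathcal A)=O_p(\sqrt{(1+K)/m})$, whatever the number of gates.

*Proof.* We use Marton's conditioning argument [14, Ch. 8]. Suppose the event $f_C>t$ has probability $P>0$, and let $\rho$ be the average of $\rho_x$ conditioned on it. Then $\rho\le e^K\sigma/P$, so $S(\rho\|\sigma)\le K+\ln(1/P)$. Data processing, Fact 2, and Pinsker's inequality give
$$t\le\|C(\rho)-\sigma\|_1\le\lambda^D\sqrt{2K+2\ln(1/P)} .$$
The same holds for $-f_C$. Hence
$$\Pr(|f_C|>t)\le\min\{1,2e^{K-t^2/(2\lambda^{2D})}\}\le2e^{-t^2/v},\qquad v=3(1+K)\lambda^{2D}.\tag{1}$$

Only gates in the backward light cone of $H$ matter. Let $T'$ be their number, or $1$ if there are none. Then $T'\le2^D$, so $\lambda^D\le T'^{-\beta}$. Lemma 2 and Fact 3 give the displayed bound with $T'$ in place of $T$, for every $p$. This expression is increasing in $T'$ when $\beta\le1/2$ and bounded in $T'$ when $\beta>1/2$. ∎

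If $H$ acts on $k$ qubits, then $T'\le k2^D$ and the bound gains a factor $k^\beta$. At the cost of an additive term, the result also extends to other dimensions and to noise that acts only after gates.

**Proposition 4.** For any $q$ and $p<p_c$,
$$R^*(T,m)=O_{p,q}\left(\sqrt{\frac{T^{1-2\beta}\ln(2T)}m}+\frac{T\ln(2T)}m\right).$$
This remains true if idle sites are noiseless.

The proof is in Appendix A.

### B. Lower bound

Our main result shows that these bounds are nearly attained.

**Theorem 5.** There are absolute constants $c_1,p_0>0$ such that the following hold, with $\Lambda=\ln^{c_1}(1/p)$.

(i) For qubits, $0<p\le p_0$, $T\ge2\Lambda$, and every $m$,
$$R^*(T,m)\ge\min\left\{\frac1{400},\ \frac1{20}\sqrt{\frac{T^{1-2p\Lambda}}{\Lambda m}}\right\}.$$

(ii) For $0<p<p_c$ and $\xi>0$, there is $c>0$ such that, for every sufficiently large power of two $q$, every $T\ge2$, and every $m$,
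$$R^*(T,m)\ge c\min\left\{1,\sqrt{\frac{T^{1-2\beta-2\xi}}m}\right\}.$$

Both bounds are attained with unitary gates and uniformly random basis states.

We take $p_0$ small enough that $p\Lambda\le1/16$ for $p\le p_0$. Theorem 3 and part (i) place the exponent of $T$ between $1-2p\Lambda$ and $1-2p/\ln2$. For $m\ge T^2$, Proposition 4 and part (ii) show that it tends to exactly $1-2\beta$ as $q\to\infty$. This limit vanishes at $2\lambda^2=1$, the threshold for signal propagation in classical circuits of fan-in two [15].

The proof rests on the following construction, given in Appendix B.

**Lemma 6** (Reversible Gaussian addition). For each $\delta\in(0,1/2]$ there are integers $r,M$ with $2r\le M\le\operatorname{poly}(\ln(1/\delta))$, a function $g:\{\pm1\}^r\to\mathbb R$, and a permutation $V=(V_1,V_2)$ of $\{\pm1\}^r\times\{\pm1\}^r$ with these properties. The permutation is implemented exactly by $M$ two-qubit unitaries on its $2r$ qubits. For independent uniform $w,w'$,
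$$\mathbb Eg(w)=0,\qquad\mathbb Eg(w)^2=1,\qquad\mathbb E[w_1g(w)]\ge0.79,$$
$$\mathbb E\left(g(V_1(w,w'))-\frac{g(w)+g(w')}{\sqrt2}\right)^2\le\delta^2 .$$

A tree of these adders amplifies weak polarization even when its gates are noisy.

**Proposition 7.** In case (i) of Theorem 5, put $\kappa=1/5$, $b=p\Lambda$, and $M_0=\Lambda$. In case (ii), put $b=\beta+\xi$ and $M_0=1$, with a suitable $\kappa=\kappa(p,\xi)>0$. For every power of two $N\ge2$, there is a noisy circuit with at most $M_0N$ mixed-unitary gates, $N$ marked input qubits, and a gain
$$\Gamma\ge\kappa N^{1/2-b}$$
in the following sense. Prepare each marked qubit in $(I+uZ)/2$ and all other qubits in $I/2$. Then the expectation $P(u)$ of $Z$ on the output qubit satisfies $P'(0)=\Gamma$, and
$$\frac{P(u)}{\Gamma u}\ge\frac12\qquad\text{whenever }0<\Gamma|u|\le\frac{\kappa^2}8 .$$

Here a site of dimension $q$ is regarded as $\log_2q$ qubits. The proof is in Appendix C.

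*Proof of Theorem 5.* Take the amplifier with the largest $N$ such that $M_0N\le T$, and let $x_j$ be uniform bit strings. We may multiply the $i$th marked bit by any sign $a_i$. Indeed, Pauli operators commute with the noise and can be merged into a gate.

Choose $a_i=\operatorname{sgn}\sum_j\epsilon_jx_{j,i}$, breaking ties at random. Khintchine's inequality [16] gives
$$u_*:=\mathbb E[a_i\epsilon_jx_{j,i}]=\frac1m\,\mathbb E\Big|\sum_j\epsilon_jx_{j,i}\Big|\ge\frac1{\sqrt{2m}} .$$
Put $u=\min\{1/\sqrt{2m},\ \kappa^2/(8\Gamma)\}$, and multiply each $a_i$ by an independent sign of mean $u/u_*$.

The products $\epsilon_jx_{j,i}$ are independent uniform signs, independent of the labels. So for fixed $j$, conditioned on $\epsilon_j$, the bits $a_ix_{j,i}$ are independent with mean $\epsilon_ju$. The unmarked bits remain independent and uniform. A supremum over circuits is at least the average over our random choices, including the unitaries in each mixture. Therefore
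$$R^*(T,m)\ge\frac{P(u)-P(-u)}2\ge\frac{\Gamma u}2\ge\min\left\{\frac{\kappa^2}{16},\ \frac{\kappa T^{1/2-b}}{4\sqrt{M_0m}}\right\},$$
where we used $T/(2M_0)<N\le T$. ∎

Solving the bounds of Theorems 3 and 5 for $T$ gives the cost of fitting random labels.

**Corollary 8.** Fix $0<p\le p_0$. For all large $m$, the least number of gates with $R^*(T,m)\ge1/400$ lies between $m^{1+2p}$ and $m^{1+3p\Lambda}$. For fixed $p>p_c$ and large $m$, no number of gates suffices.

The logarithms disappear if noise acts only after gates, as the next example shows.

***Example*** (Noiseless idle qubits). Let $0\le p\le1/56$ and $N=2^L$. Take a binary tree of controlled swaps, each with its own control qubit, that routes one of $N$ data qubits to the output. A controlled swap uses seven two-qubit gates [17], so it is faultless with probability at least $1-14p$. Dephase its output with a random $Z$, merged into a gate.

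For uniform inputs, let $\ell_j$ be the leaf selected by the controls of $x_j$. Multiply data bit $\ell$ by $\operatorname{sgn}\sum_{j:\ell_j=\ell}\epsilon_jx_{j,\ell}$, breaking ties at random. Condition on all the selected leaves and on $\epsilon_j$. If $m_j$ samples select leaf $\ell_j$, the selected bit of sample $j$ has polarization $\epsilon_ju_j$ with $u_j\ge(2m_j)^{-1/2}$. All subtrees off its path are maximally mixed.

Each node on the path acts on the polarization by an affine map of slope at least $1-28p$. The offset does not depend on $\epsilon_j$, so it cancels. Since $\mathbb Em_j\le1+m/N$, Jensen's inequality gives
$$R^*(7N,m)\ge\frac{(1-28p)^{L}}{\sqrt{2+2m/N}} .$$
With Proposition 4, the exponent in this model is $1-\Theta(p)$ for $m\ge T^2$. At $p=0$ we recover $\Omega(\min\{1,\sqrt{T/m}\})$. Thus balanced data alone do not produce the saving in Theorem 3.

### C. Circuits of unlimited size

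By Corollary 8, the Rademacher complexity of weakly noisy circuits of unlimited size does not tend to zero. These circuits can nevertheless be learned.

Let $H=Z_1$. A learner knows the encoding and receives independent pairs $(x,y)$ with $y\in[-1,1]$. The *excess risk* of its output $\hat f$ is
$$\mathbb E(\hat f(x)-y)^2-\inf_C\mathbb E(f_C(x)-y)^2,$$
where $C$ ranges over noisy $n$-qubit circuits of every structure and depth.

**Theorem 9.** (i) For $0<p<1$ and $\alpha\le1/2$, expected excess risk $\alpha$ is achievable with
$$m=\big((2+K)/\alpha\big)^{O(1/p)}\ln(2n).$$

(ii) For $0<p\le p_0$ and $\alpha\le10^{-10}$, there is $n\le\Lambda\alpha^{-1/(4p\Lambda)}$ for which expected excess risk $\alpha$ requires
$$m\ge(1/\alpha)^{1/(16p\Lambda)} .$$
This holds even when the inputs are uniform basis states and the labels are measurement outcomes of a noisy circuit with unitary gates and known structure.

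The proof is in Appendix D. Part (i) is a statistical counterpart of the depth truncation in [10]; see [18] for related learning algorithms. Part (ii) shows that no learner can remove the inverse noise rate from the exponent.

## IV. Concluding remarks

On balanced data, weak depolarizing noise reduces the largest effective gate count of a circuit from $T$ to $T^{1-\tilde\Theta(p)}$. It also makes circuits of any size learnable, with sample exponent $\tilde\Theta(1/p)$.

For qubits with idle noise, our exponents match only up to the factor $\Lambda$, and we do not know whether a logarithm is necessary. The constant $p_0$ is small and has not been optimized. The lower bounds use tree connectivity, so lattices may lose more. The upper bounds require unital gates and do not cover resets.

## Appendix A: Proof of Proposition 4

The *distance* of a gate is the least number of gates, itself included, on a directed path from it to the measurement. It is infinite if there is no such path. Fewer than $2^L$ gates have distance at most $L$. Let $O=C^\dagger(H)$. Let $O_L$ be the same operator after all gates of distance greater than $L$ are replaced by identities, keeping the noise.

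Replace the noise on each output wire of each gate by $\Pi_0+z\Pi_1$. Here $\Pi_0$ and $\Pi_1$ project onto the identity and traceless parts of that site, and $z$ is complex. Then $O(z)$ and $O_L(z)$ are polynomials whose $2$-norms are at most $1$ for $|z|\le1$.

Expand both polynomials in the projections. Terms with $\Pi_0$ on all outputs of the replaced gates agree. The adjoint of a gate fixes the identity. So in a nonzero term, a wire carrying $\Pi_1$ either ends at the measured site or enters a gate with $\Pi_1$ on an output. Every remaining term therefore contains at least $L+1$ factors of $z$. The maximum principle, applied to $(O(z)-O_L(z))/z^{L+1}$, gives
$$\|O-O_L\|_2\le2\lambda^{L+1}.$$

For balanced data and Hermitian $O'$, we have $\mathbb E(\operatorname{Tr}[\rho_xO'])^2\le\|O'\|_2^2$. Restrict the gates to $\mathcal G$, set $f_L(x)=\operatorname{Tr}[\rho_xO_L]$ and $L_*=\lceil\log_2T\rceil$, and write
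$$f_C=f_0+\sum_{L=1}^{L_*}(f_L-f_{L-1})+(f_C-f_{L_*}).$$
Number these terms $L=0,\dots,L_*+1$. Term $L$ ranges over at most $|\mathcal G|^{2^L}$ functions, each bounded by $2$ and with second moment at most $16\lambda^{2L}$. By Fact 3, it contributes
$$O_q\Big((\sqrt2\lambda)^L\sqrt{\ln(2T)/m}+2^L\ln(2T)/m\Big).$$
Since $\sqrt2\lambda>1$, both geometric sums are of the order of their last terms. ∎

## Appendix B: Proof of Lemma 6

Let $B$ be a large power of two, and put
$$\Delta=2^{-10B^2},\qquad\tau=2^{-B^2},\qquad\mathbb X=\Delta(\mathbb Z+\tfrac12)\cap(-4B,4B).$$
Storing a sign and a magnitude identifies $\mathbb X$ with the set of all bit strings of some length $O(B^2)$.

**Step 1: Arithmetic without clean ancillas.** Call a function *easy* if each output bit has a Boolean formula of depth $O(\log B)$. Comparisons, sums, and products of $\operatorname{poly}(B)$ numbers with $\operatorname{poly}(B)$ bits are easy [19]. By Taylor expansion, so is an approximation of $e^t$ to accuracy $2^{-O(B^2)}$ for $|t|=O(B^2)$.

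A *toggle* flips one bit when an easy predicate $F$ of the other bits holds. Following [20], we implement it with two scratch bits in arbitrary states, which $F$ does not read. Call the target and scratch bits $e_1,e_2,e_3$, and let $[i,j;F]$ denote $e_i\leftarrow e_i\oplus e_jF$.

If $F$ is a variable, this is a Toffoli gate. Negating $F$ costs one extra CNOT. For distinct $i,j,k$, the sequence
$$[i,k;F],\quad[k,j;F'],\quad[i,k;F],\quad[k,j;F']$$
implements $[i,j;F\wedge F']$. A formula of depth $d$ thus costs $O(4^d)$ gates. Applying $[1,2;F]$, flipping $e_2$, and repeating both steps gives the toggle and restores the scratch bits. A Toffoli gate is a product of five two-qubit unitaries [17], so a toggle costs $\operatorname{poly}(B)$ two-qubit gates.

A *shear* adds to one coordinate in $\mathbb X$, modulo $8B$, an easy $\Delta\mathbb Z$-valued function of the other coordinates. To implement it, convert the coordinate to ordinary binary with NOT and CNOT gates. Update its bits from the most significant downward, and convert back. Each update is a toggle, since the carry depends only on bits not yet changed. So a shear also costs $\operatorname{poly}(B)$ gates. Every shear is an exact permutation. Below, increments are computed to within $\Delta$.

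**Step 2: The register.** We encode a Gaussian by rejection sampling. Let $\varphi$ be an easy even function within $\Delta$ of $e^{-x^2/2}$, and define
$$A=\{(x,y)\in\mathbb X^2:\ |x|\le B+1,\ 0<y\le\varphi(x)\}.$$
Comparison with the Gaussian integral gives
$$\Delta^2|A|=\sqrt{2\pi}+O(e^{-B^2/2}).\tag{2}$$

A register holds a sign bit $w_1$, two scratch bits, and $J=64B^4$ *candidates*. A candidate consists of a magnitude and a coordinate $y\in\mathbb X$. It represents $(x,y)$, where $x$ is $w_1$ times the magnitude. It is *accepted* if this point lies in $A$, which does not depend on $w_1$. Let $g_0$ be the $x$ of the first accepted candidate, or $0$ if there is none.

In a uniform register, candidates are accepted independently with probability at least $1/(64B^2)$. All are rejected with probability at most $e^{-B^2}$. Given which candidates are accepted, the first accepted point is uniform on $A$. Hence $\mathbb Eg_0=0$, and as $B\to\infty$,
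$$\mathbb Eg_0^2\to1,\qquad\mathbb E[w_1g_0]=\mathbb E|g_0|\to\sqrt{2/\pi}>0.79 .$$
Set $g=g_0/\sqrt{\mathbb Eg_0^2}$.

**Step 3: A change of coordinates.** Let $\psi(t)$ be an easy function within $\Delta$ of $e^{-t/4}$, and define
$$Q=\{(u,v,y,z)\in\mathbb X^4:\ u^2+v^2\le B^2,\ \ y,z\in[\tau,\psi(u^2+v^2)-\tau]\}.$$
Membership in $Q$ is easy and does not depend on the sign of $v$. Also,
$$\Delta^4|Q|=\int_{u^2+v^2\le B^2}e^{-(u^2+v^2)/2}\,du\,dv+O(B^2\tau)=2\pi+O(e^{-B^2/2}).\tag{3}$$

We construct a permutation $U$ of $\mathbb X^4$ from the standard shear factorizations of rotations and scalings [21]. First apply
$$u\leftarrow u-v\tan\tfrac\pi{16},\qquad v\leftarrow v+u\sin\tfrac\pi8,\qquad u\leftarrow u-v\tan\tfrac\pi{16}.$$
On $Q$ there is no wraparound, and the result $(x,x')$ is within $O(\Delta)$ of the rotation of $(u,v)$ by $\pi/8$. In particular, $|x|,|x'|\le B+1$.

Next put $c=\exp((x'^2-x^2)/(4B^2))$, and repeat the following round $B^2$ times:
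$$z\leftarrow z+y,\qquad y\leftarrow y+(c-1)z,\qquad z\leftarrow z-y/c,\qquad y\leftarrow y+(c-c^2)z .$$
In exact arithmetic a round maps $(y,z)$ to $(cy,z/c)$. The rounds together give $(\gamma y,z/\gamma)$, where $\gamma=e^{(x'^2-x^2)/4}$. We read the output of $U$ as two candidates, with first coordinates $x$ and $x'$.

We claim that
$$U(Q)\subset A\times A.\tag{4}$$
On $Q$ we have $|\ln c|\le1/3$, so $\gamma^{\pm1}(\tau-\Delta)\ge2^{-2B^2}$. Moreover, $\gamma e^{-(x^2+x'^2)/4}=e^{-x^2/2}$ and $x^2+x'^2=u^2+v^2+O(B\Delta)$. Therefore
$$2^{-2B^2}\le\gamma y\le e^{-x^2/2}-2^{-2B^2}+O(B\Delta),$$
and likewise for $z/\gamma$ and $x'$.

It remains to bound the rounding errors. All coefficients in a round have modulus at most $2$. Each shear thus multiplies the error in the maximum norm by at most $3$ and adds at most $\Delta$. The total error is at most $3^{4B^2}\Delta\le2^{-3B^2}$. Between rounds, the exact values move monotonically between their endpoints in $[0,2]$. Within a round they are bounded by $2\cdot3^4$, so there is no wraparound. The margins $2^{-2B^2}$ absorb all the errors, which proves (4).

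**Step 4: The permutation.** For $1\le k,l\le J$, define $V_{kl}$ on two registers as follows.

1. Apply $U^{-1}$ to candidate $k$ of the first register and candidate $l$ of the second, including the two sign bits.
2. Flip the sign of $v$ if the resulting point is in $Q$ and all earlier candidates in both registers are rejected.
3. Apply $U$.

The second operation is a toggle. If its condition fails, $V_{kl}$ changes nothing. If it holds, (4) shows that $k$ and $l$ are the first accepted candidates, both before and after $V_{kl}$. Hence every $V_{kl}$ preserves which candidates are accepted. Let $V$ be the product of all $J^2$ of them. On any input, only the factor belonging to the first accepted pair can act.

By (2)–(4), this pair exists and lies in $U(Q)$ with probability $1-O(e^{-B^2/2})$. In that case $V$ reflects $(x,x')$ in the line at angle $\pi/8$, up to $O(\Delta)$. The new value of $g_0$ on the first register is then $(x+x')/\sqrt2+O(\Delta)$. In all other cases the error is $O(B)$.

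The root-mean-square error is therefore $O(Be^{-B^2/4})$, which is at most $\delta$ for some $B=O(\sqrt{\ln(1/\delta)})$. The circuit has $\operatorname{poly}(B)$ gates. Padding with identities ensures that $M\ge2r$ and that every qubit meets a gate. ∎

## Appendix C: Proof of Proposition 7

**Step 1: Linear response of a tree.** Regard $g$ as a diagonal operator on a register, and let $Z$ act on the first qubit of the register. Put $a=\langle Z,g\rangle\ge0.79$.

A *node* $\Phi$ applies a unital channel to two registers and discards the second. Suppose that
$$\big\|\Phi^\dagger(g)-(g\otimes I+I\otimes g)/\sqrt2\big\|_2\le\eta.\tag{5}$$
Let $W$ be the adjoint of a binary tree of such nodes of height $j$. It is a contraction by Fact 1. On the leaves, put $\bar g=2^{-j/2}\sum_ig_i$ and $\bar Z=2^{-j/2}\sum_iZ_i$.

The errors in (5) at different nodes of one level are traceless and have disjoint supports, so they are orthogonal. Their normalized sum has norm at most $\eta$. Summing over levels gives
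$$\|Wg-\bar g\|_2\le\zeta:=j\eta .$$

Assume $\zeta\le10^{-3}$. Write $Z=ag+g^\perp$ and $\bar Z=a\bar g+\bar g^\perp$, where both remainders have norm $\sqrt{1-a^2}$. The vector $W^*\bar g$ has norm at most $1$, and its component along $g$ is at least $1-\zeta$. Its component perpendicular to $g$ thus has norm at most $\sqrt{2\zeta}$. It follows that
$$\begin{aligned}\kappa_j:=\langle WZ,\bar Z\rangle&=a\langle Wg,\bar Z\rangle+a\langle Wg^\perp,\bar g\rangle+\langle Wg^\perp,\bar g^\perp\rangle\\&\ge a(a-\zeta)-a\sqrt{1-a^2}\sqrt{2\zeta}-(1-a^2)\\&\ge2a^2-1-\zeta-\sqrt{\zeta/2}\ \ge\ \tfrac15 .\end{aligned}\tag{6}$$

**Step 2: Adding the noise.** In case (i), take $\delta=p$ and run the $M$ gates of $V$ in $M$ layers. The noisy node is faultless with probability at least $1-pM^2$, and otherwise applies some unital channel. So (5) holds with $\eta=p+2pM^2\le3pM^2$. Put $h=\lfloor1/(3000pM^2)\rfloor$ and $\kappa=1/5$. For small $p_0$ and large $c_1$, we have $h\ge7$, $M\le\Lambda$, and $(\log_25)/h\le p\Lambda$.

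In case (ii), choose $h$ with $(\sqrt2\lambda)^h\ge10$ and $(\log_25)/h\le\xi$, and take $\delta=1/(1000h)$. For $q\ge2^r$, pad a register to fill one site. Then $V$ is a single gate, and (6) holds without noise for $j\le h$. Propagated forward, $Z_i$ remains a traceless operator on one retained site at each level. The noise therefore multiplies $\kappa_j$ by exactly $\lambda^j$. Put $\kappa=\lambda^h/5$.

In both cases the noisy trees satisfy
$$\kappa_j\ge\kappa\quad(1\le j\le h),\qquad\kappa2^{h/2}\ge2,\qquad\frac{\log_2(1/\kappa)}h\le b.\tag{7}$$

**Step 3: Nonlinear response.** Give the first qubit of each leaf register polarization $u$, and let all other qubits be maximally mixed. Put $t=2^{j/2}u$ and assume $|t|\le1$. The output polarization is $\langle WZ,\prod_i(I+uZ_i)\rangle$. Its constant term vanishes, and its linear term is $\kappa_jt$. By Cauchy–Schwarz, the remaining terms have total modulus at most
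$$\Big(\sum_{k\ge2}\binom{2^j}ku^{2k}\Big)^{1/2}\le\big(e^{t^2}-1-t^2\big)^{1/2}\le t^2.\tag{8}$$

**Step 4: Stacking trees.** Take a tree of nodes with $N$ leaves, and mark the first qubit of each leaf register. It has at most $M_0N$ gates. Divide its levels into $L=\lceil(\log_2N)/h\rceil$ stages of heights $h_1\le h$ and $h_2=\dots=h_L=h$, starting from the leaves.

Between stages, dephase the first qubit of each retained register and completely depolarize its other qubits. These operations are random Pauli operators, which merge into the next gates. Every stage then receives a product state of the form used in Step 3.

Let $u_0=u$, let $u_\ell$ be the polarization after stage $\ell$, and put $t_\ell=2^{h_\ell/2}u_{\ell-1}$. As long as $|t_\ell|\le1$, (8) gives
$$u_\ell=\kappa_{h_\ell}t_\ell(1+\theta_\ell),\qquad|\theta_\ell|\le|t_\ell|/\kappa .$$
In particular, by (7),
$$\Gamma:=P'(0)=\sqrt N\prod_\ell\kappa_{h_\ell}\ge\kappa^L\sqrt N\ge\kappa N^{1/2-b}.$$

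Let $\bar t_\ell$ be the value of $t_\ell$ when every $\theta$ is set to zero. By (7), $|\bar t_{\ell+1}|\ge2|\bar t_\ell|$. If $\Gamma|u|\le\kappa^2/8$, then $|\bar t_L|\le\kappa/8$, and so $\sum_\ell|\bar t_\ell|\le\kappa/4$. Induction on $\ell$ now gives $|t_\ell|\le e^{1/2}|\bar t_\ell|\le2|\bar t_\ell|$ and $\sum_\ell|\theta_\ell|\le1/2$. Hence
$$\frac{P(u)}{\Gamma u}=\prod_\ell(1+\theta_\ell)\ge\frac12 .\qquad∎$$

## Appendix D: Proof of Theorem 9

**Upper bound.** Integrating (1) gives $\mathbb Ef_C^2\le6(1+K)\lambda^{2D}$. So there is
$$D_0=O\big(p^{-1}\ln((2+K)/\alpha)\big)$$
such that every circuit deeper than $D_0$ has $(\mathbb Ef_C^2)^{1/2}\le\alpha/8$.

Every other circuit has fewer than $2^{D_0}$ gates in its light cone. Specify its depth, and specify each of these gates by its layer, its two qubits, and an element of a diamond-norm net of radius $2^{-D_0}\alpha/8$. Together with the zero function, this gives a class $\mathcal H$ with
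$$\ln|\mathcal H|=O\big(2^{D_0}(D_0+\ln(2n/\alpha))\big).$$
Every $f_C$ is within $\alpha/8$ of a member of $\mathcal H$ in root mean square. The squared loss is $4$-Lipschitz, so passing to $\mathcal H$ costs at most $\alpha/2$ in risk. Empirical risk minimization over $\mathcal H$ adds $O(\sqrt{\ln|\mathcal H|/m})$ in expectation. This proves (i).

**Lower bound.** Put $b=p\Lambda\le1/16$ and $s=N^{-b}/5$. Choose the largest power of two $N$ with $s^4\ge64\alpha$. Since $\alpha\le10^{-10}$,
$$\tfrac12\alpha^{-1/(8b)}\le N\le\alpha^{-1/(4b)} .$$
The amplifier of Proposition 7 has $n=rN\le\Lambda N$ qubits and $P'(0)\ge s\sqrt N$.

For a fixed choice of unitaries in its gates, let $F$ be the resulting function on $\{\pm1\}^n$. Put $F_i=\mathbb E[x_iF(x)]$ for marked $i$. The average of $\sum_iF_i$ over these choices is $P'(0)$, so we can fix one with $\sum_iF_i\ge s\sqrt N$. Let
$$\mathcal I=\{i:F_i\ge s/(2\sqrt N)\}.$$
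Then $\sum_{i\in\mathcal I}F_i\ge s\sqrt N/2$. Cauchy–Schwarz and Parseval's identity give $|\mathcal I|\ge s^2N/4$.

Draw uniform signs $a_i$ for $i\in\mathcal I$, and let the target circuit multiply bit $i$ by $a_i$. Its function $f_a$ has coefficients $a_iF_i$, and the excess risk of $\hat f$ is $\mathbb E(\hat f-f_a)^2$. Estimate $a_i$ by the sign of $\mathbb E[x_i\hat f(x)]$. Each wrong sign contributes at least $s^2/(4N)$ to the excess risk. If the expected excess risk is at most $\alpha$, the expected fraction of wrong signs is at most $16\alpha/s^4\le1/4$.

By Fano's inequality for each bit and concavity of the binary entropy $h_2$, the sample must carry at least $(1-h_2(1/4))|\mathcal I|\ge|\mathcal I|/6$ bits of information about $a$. The inputs are independent of $a$, and each label is one bit. Therefore
$$m\ge\frac{s^2N}{24}\ge\frac16\,\alpha^{1/2-1/(8b)}\ge\alpha^{-1/(16b)} .\qquad∎$$
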